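# ESTIMATION OF THE DENSITY QUANTILE FUNCTION UNDER LONG MEMORY

Claude

*Autonomous unpublished manuscript*

*SUMMARY.* Kernel estimators of $1/f(F^{-1}(p))$ are studied for stationary sequences and all bandwidths with $h\to0$, $nh\to\infty$. For causal sequences, linear or not, which have Lipschitz conditional densities and satisfy a stability condition, the randomly centred estimators at distinct points are asymptotically independent and normal. For a one-sided linear process whose innovations have a Lipschitz density and a finite fourth moment, the same holds with the usual non-random centring if the autocovariances satisfy $h\sum_{j\le n}\rho_j^2\to0$. This condition is also necessary at every $p$ outside a discrete set.

*AMS subject classification:* 62G05, 62G30, 62M10, 60F05.

*Key words and phrases:* Density quantile function, long memory, linear process, martingale, enlargement of filtration.

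## 1. Introduction

The density quantile function $f(F^{-1}(p))$ and its reciprocal $q(p)$ govern the precision of sample quantiles, and are central to the data analysis of Parzen (1979). Babu (1986, Theorem 1) estimated $q(p)$ by a weighted sum of differences of order statistics, with bandwidth $h=n^{-1/(2k-1)}$ when $F$ has $k\ge2$ continuous derivatives. For independent observations he showed that the standardized estimators at finitely many points are asymptotically independent and normal. Under $\phi$-mixing he obtained an almost sure bound, but no limit law.

Other limit theorems for independent data are due to Falk (1986), Franguridi (2022) and Jacobsen and Neumeyer (2026); these require $nh^2\to\infty$. El Bantli and Hallin (2002) treat the innovations of a finite autoregression. For long memory linear processes, Ho and Hsing (1996) and Csörgő and Kulik (2008) expand the sample quantiles, but their remainders are not of the order $o(\sqrt{h/n})$ needed here. We know of no published limit law for estimators of $q$ under long memory.

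The closest results concern density estimation. Wu and Mielniczuk (2002) showed that, for long memory linear processes, a kernel density estimator at a fixed point behaves as in the independent case for small bandwidths. For large bandwidths it is in general governed by the sample mean. Lorek and Kulik (2011) observed that the sample mean cancels from the empirical process of residuals, and conjectured the consequence for density estimators based on residuals.

Section 2 gives a limit theorem with random centring for causal sequences satisfying a smoothness condition (L) and a stability condition (S). It needs only $h\to0$ and $nh\to\infty$, and it contains Babu's theorem. Section 3 treats one-sided linear processes whose innovations have a Lipschitz density and four moments. The coefficients are only square summable. Babu's conclusion is shown to hold if $h\sum_{j\le n}\rho_j^2\to0$ and, outside a discrete set of $p$, only then. When $\rho_j\sim cj^{2d-1}$, the condition for his bandwidth is $d<k/(4k-2)$. The corresponding range for a density estimator is $d<1/(4k-2)$.

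The main difficulty is that the smoothing window is centred at a sample quantile. This depends on all the data and may fluctuate by much more than $h$. We replace it by a randomized quantile, drawn by the exponential mechanism of McSherry and Talwar (2007), which Smith (2011) applied to quantiles. We then show that revealing this quantile in advance hardly changes the observations near it.

The use of stability and information to control data-dependent choices goes back to Dwork et al. (2015) and Russo and Zou (2016). For information bounds under enlargement of a filtration, see Ankirchner, Dereich and Imkeller (2006). The martingale decomposition follows Wu and Mielniczuk (2002), and condition (S) is a local variant of the dependence measure of Wu (2005). Lemma 2 is in the spirit of Breuer and Major (1983) and Ho and Hsing (1996).

Below, $C$ and $c$ are positive constants which may change from line to line, and $n$ is taken large where necessary. The martingale inequalities and the martingale central limit theorem are those of Hall and Heyde (1980, Chapters 2 and 3). We begin with two auxiliary estimates.

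**Lemma 1:** *Let $X_i$ be adapted to a filtration $\{\mathcal G_i\}$, with conditional distribution functions $G_i$ given $\mathcal G_{i-1}$ whose densities are bounded by a constant. Let $Z$ be $\mathcal G_0$-measurable. Put $\Delta_i(x)=I(X_i\le x)-G_i(x)$ and*
$$M(t)=(nh)^{-1/2}\sum_{i=1}^n(\Delta_i(Z+ht)-\Delta_i(Z)).$$
*Then for all real $s$, $\lambda>0$ and $T\ge1/(nh)$,*
$$P\Big(\sup_{s\le t\le s+T}|M(t)-M(s)|>\lambda+C(nh)^{-1/2}\Big)\le CT^2\lambda^{-4}.\tag{1}$$

*Proof:* Rosenthal's inequality gives $E|M(t)-M(t')|^4\le C(|t-t'|^2+|t-t'|/(nh))$. On a grid in $[s,s+T]$ with mesh between $1/(nh)$ and $2/(nh)$, this is at most $C|t-t'|^2$. Such a moment bound implies that the maximum over the grid exceeds $\lambda$ with probability at most $CT^2\lambda^{-4}$ (Billingsley, 1968, Theorem 12.2). Between neighbouring grid points the sum of the indicators is monotone, and the contribution of the $G_i$ changes by at most $C(nh)^{-1/2}$. ∎

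**Lemma 2:** *Let $\varepsilon_k$ be i.i.d. with mean 0, variance 1 and finite fourth moment, and let $\sum\alpha_u^2<\infty$. Let $\xi_k=\sum_{u\ge0}\alpha_u\varepsilon_{k-u}$ have characteristic function $\varphi$ and autocovariances $\rho_j^*$. Put*
$$\bar\xi=\frac1n\sum_{k=1}^n\xi_k,\qquad V_n=\frac1n\sum_{k=1}^n\sum_{u\ne v}\alpha_u\alpha_v\varepsilon_{k-u}\varepsilon_{k-v}.$$
*Then for all real $t$,*
$$\Big\|\frac1n\sum_{k=1}^ne^{\mathrm it\xi_k}-\varphi(t)\Big(1+\mathrm it\bar\xi-\frac{t^2}2V_n\Big)\Big\|_2\le C|t|(1+|t|)^4\Big(\frac1n+\frac1n\sum_{j=0}^n|\rho_j^*|^3\Big)^{1/2}.\tag{2}$$

*Proof:* Put $\alpha_u=0$ for $u<0$. Let $\phi$ be the characteristic function of $\varepsilon_0$, $\phi_u=\phi(t\alpha_u)$ and $\omega_u(y)=e^{\mathrm it\alpha_uy}-\phi_u$. Then
$$|1-\phi_u|\le|t\alpha_u|,\quad\|\omega_u(\varepsilon_0)\|_2\le|t\alpha_u|,\quad\|\omega_u(\varepsilon_0)-\mathrm it\alpha_u\varepsilon_0\|_2\le Ct^2\alpha_u^2.\tag{3}$$
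The sequences
$$c_j=\Big(\sum_u\alpha_u^2\alpha_{u+j}^2\Big)^{1/2},\qquad d_j=\sum_u|\alpha_u\alpha_{u+j}|(|\alpha_u|+|\alpha_{u+j}|)$$
are square summable, the second by Young's convolution inequality. We use the orthogonal expansion over finite sets $S$,
$$e^{\mathrm it\xi_k}=\sum_S\prod_{u\notin S}\phi_u\prod_{u\in S}\omega_u(\varepsilon_{k-u}).$$
The empty set contributes $\varphi(t)$.

By (3), the term $S=\{u\}$ differs from $\varphi(t)\mathrm it\alpha_u\varepsilon_{k-u}$ by a centred variable of norm at most $Ct^2\alpha_u^2$. After averaging over $k$ and summing over $u$, these differences have norm at most $Ct^2n^{-1/2}$.

The term $S=\{u,v\}$ differs from $-\varphi(t)t^2\alpha_u\alpha_v\varepsilon_{k-u}\varepsilon_{k-v}$ by a variable of norm at most $C|t|^3|\alpha_u\alpha_v|(|\alpha_u|+|\alpha_v|)$, centred in each of its two arguments. So the sum of these differences has covariance at most $Ct^6(c_j^2+d_j^2)$ in modulus at lag $j$. Its average over $k$ has norm at most $C|t|^3n^{-1/2}$.

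For the remaining terms fix a lag $j$, and put
$$x_u=E\,\omega_u(\varepsilon_0)\overline{\omega_{u+j}(\varepsilon_0)},\qquad\beta_u(s)=\phi_u\bar\phi_{u+j}+sx_u,\qquad H(s)=\prod_u\beta_u(s).$$
The coefficient of $s^\nu$ in $H$ is the lag $j$ covariance of the part with $|S|=\nu\geq1$. By Taylor's formula, the covariance of the part with $|S|\ge3$ is at most $\max_{0\le s\le1}|H'''(s)|$ in modulus.

For $0\le s\le1$, $\beta_u(s)$ is a convex combination of $\phi_u\bar\phi_{u+j}$ and $\phi(t\alpha_u-t\alpha_{u+j})$. Hence $|\beta_u|\le1$ and $|1-\beta_u|\le|t|(|\alpha_u|+|\alpha_{u+j}|)$. By (3) we can write
$$x_u=\beta_uy_u+e_u,\qquad y_u=t^2\alpha_u\alpha_{u+j},\qquad\sum|e_u|\le C|t|^3d_j.$$
Now $H'''(s)/6$ is the coefficient of $w^3$ in $\prod_u(\beta_u(1+wy_u)+we_u)$. This coefficient equals
$$\sum_{|S|\le3}\ \prod_{u\in S}e_u\prod_{u\notin S}\beta_u\cdot\mathsf e_{3-|S|}(y_u:u\notin S),$$
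where $\mathsf e_\nu$ is the elementary symmetric function of degree $\nu$. By Newton's identities the last factor is at most $C(|\sum y_u|+(\sum y_u^2)^{1/2})^{3-|S|}$ in modulus. Therefore
$$|H'''(s)|\le C(t^2|\rho_j^*|+t^2c_j+|t|^3d_j)^3.$$
Summation over the lags gives (2). ∎

## 2. Density quantile estimation for causal sequences

Let $\{U_i\}$ be i.i.d. uniform variables on $(0,1)$ and $\mathcal F_i=\sigma(U_j:j\le i)$. Let $G_i(x)=G(x;U_{i-1},U_{i-2},\ldots)$ be jointly measurable and a distribution function in $x$, and put $X_i=G_i^{-1}(U_i)$. Then $\{X_i\}$ is stationary and ergodic, and $G_i$ is the conditional distribution function of $X_i$ given $\mathcal F_{i-1}$.

Write $F$ for the distribution function of $X_1$ and $F_n$ for the empirical distribution function of $X_1,\ldots,X_n$. Put $\tilde F_n=n^{-1}\sum_{i=1}^nG_i$. The left continuous inverses of these three functions are $Q$, $Q_n$ and $\tilde Q_n$.

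Given $0<\delta\le1$ and an index $i$, draw $U_i'$ afresh from the conditional law of $U_i$ given $\mathcal F_{i-1}$ and $\lfloor X_i/\delta\rfloor$. A superscript $(i)$ marks a quantity recomputed with $U_i'$ in place of $U_i$. In particular $|X_i^{(i)}-X_i|\le\delta$.

*Definition.* The sequence satisfies condition (L) if $G_i$ has a density $g_i$ which is Lipschitz with a non-random constant. It satisfies condition (S) if, for some $r>2$,
$$\Big\|\sum_{j=1}^n\sup_x|G_j^{(0)}(x)-G_j(x)|\Big\|_r\le C\delta\sqrt n\qquad(n\ge1,\ 0<\delta\le1).$$

Under (L) the $g_i$ are bounded by a constant, $F$ has the Lipschitz density $f=Eg_1$, and the sample has no ties a.s. Put $\tilde f_n=\tilde F_n'$. By the ergodic theorem, a.s., $F_n$ and $\tilde F_n$ tend to $F$ uniformly, and $\tilde f_n\to f$ uniformly on compact sets.

Throughout, $h=h_n\to0$ and $nh\to\infty$. We fix $0<p_1<\cdots<p_m<1$ with $f(x_l)>0$, where $x_l=Q(p_l)$. The estimator of $q(p)=1/f(Q(p))$ is
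$$T_n(p)=h^{-1}\int(Q_n(p+hv)-Q_n(p))\,\mu_n(dv).\tag{4}$$
The signed measures $\mu_n$ are always assumed to have the following properties.

* They are concentrated on $[-L_n,L_n]$, where $L_n=C\log\min(nh,1/h)$.
* $\sup_n\int(1+|v|^3)|\mu_n|(dv)<\infty$.
* $\int\psi\,d\mu_n\to\int\psi\,d\mu$ for bounded continuous $\psi$, where $\mu$ is a finite signed measure with $\int v\,\mu(dv)=1$.

Let $\sigma^2>0$ be the variance of $\int B\,d\mu$, where $B$ is a two-sided Brownian motion.

The usual estimator $h^{-1}\int K((u-p)/h)\,dQ_n(u)$ is of this form when $K$ is right continuous, of bounded variation and compact support, and $\int K=1$. In that case $\mu_n=-dK$ and $\sigma^2=\int K^2$. Babu's estimator is considered in Remark 1.

Let $\tilde T_n$ and $T_n^0$ be defined by (4) with $\tilde Q_n$ and $Q$, respectively, in place of $Q_n$. Thus $T_n^0$ is the usual smoothed version of $q$. Put
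$$\zeta_n(p)=\frac{\sqrt{nh}\,(T_n(p)-\tilde T_n(p))}{\sigma q(p)},\qquad A_n(p)=\frac{\sqrt{nh}\,(T_n(p)-T_n^0(p))}{\sigma q(p)}.$$

**Theorem 1:** *Under (L) and (S), the vector $(\zeta_n(p_1),\ldots,\zeta_n(p_m))$ converges in law to a vector of independent standard normal variables. Suppose further that $\Theta_n$ is $\mathcal F_n$-measurable and*
$$\sum_{i=1}^nE|\Theta_n^{(i)}-\Theta_n|\le C\delta\sqrt n\qquad(0<\delta\le1).\tag{5}$$
*Along any subsequence on which $\Theta_n$ converges in law, the convergence is joint and the two limits are independent.*

For the first assertion one may take $\Theta_n=0$. Put $\gamma=\frac14-\frac1{2r}$ and
$$\delta=h^{1-\gamma},\quad\eta=h^{\gamma/16}+(nh)^{-1/8},\quad b=\eta h,\quad\kappa=\eta^2\sqrt{nh},\quad\Lambda=h^{-\gamma/2}.$$
Note that $\eta\to0$, $\eta\sqrt{nh}\to\infty$ and $\kappa\ge(nh)^{1/4}$.

Let $J$ be a compact interval with all the $x_l$ in its interior. Define random probability mass functions by
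$$w_l(z)\propto\exp(-|F_n(z)-p_l|/b),\qquad z\in J\cap b\mathbb Z,\quad1\le l\le m,$$
$$w_0(z)\propto\exp(-|z-\arctan\Theta_n|/\eta),\qquad z\in[-2,2]\cap\eta\mathbb Z.$$
Given $\{U_i\}$, draw $Z=(Z_0,\ldots,Z_m)$ from $W(z)=\prod_{l=0}^mw_l(z_l)$. The number of possible values of $Z$ is at most $h^{-C}$. Write $I_t(z)=\bigcup_{l=1}^m[z_l-th,z_l+th]$.

**Lemma 3:** *On an enlarged probability space there are a filtration $\mathcal G_i\supset\sigma(Z,\mathcal F_i)$, $0\le i\le n$, and adapted variables $X_i^*$ such that $X_i^*$ has conditional distribution function $G_i$ given $\mathcal G_{i-1}$. Moreover, for $1\le t\le h^{-\gamma/4}$,*
$$\sum_{i=1}^nP\big(X_i\ne X_i^*,\ \{X_i,X_i^*\}\cap I_t(Z)\ne\emptyset\big)\le Ct\eta\sqrt{nh}.\tag{6}$$

*Proof:* Let $W_i(z)=E(W(z)\mid\mathcal F_i)$. Since $U_i=G_i(X_i)$, we may regard $W_i$ as a function of $X_i$ and the past. By Bayes' formula, given $\mathcal F_{i-1}$ and $Z=z$, the variable $X_i$ has density $\hat g_i=g_iW_i(z)/W_{i-1}(z)$.

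Using independent auxiliary randomization, put $X_i^*=X_i$ with probability $\min(1,g_i/\hat g_i)(X_i)$. Otherwise draw $X_i^*$ from the density proportional to $(g_i-\hat g_i)_+$. Let $\mathcal G_i$ be generated by $Z$, $\mathcal F_i$ and the first $i$ randomizations. Then $X_i^*$ has the required conditional law.

The $i$-th term in (6) is at most $E\int_{I_t(Z)}|\hat g_i-g_i|$. With $\chi_i(z)=I(X_i\in I_t(z))$, it therefore suffices to bound
$$D=\sum_z\sum_{i=1}^nE\,\chi_i(z)|W_i(z)-W_{i-1}(z)|.$$
Let $\bar W_i$ and $\pi_i$ be the conditional expectations of $W$ and $\chi_i$ given $\mathcal F_{i-1}$ and $\lfloor X_i/\delta\rfloor$. Then $D\le D_1+D_2$, where
$$D_1=\sum_z\sum_iE\,\pi_i|\bar W_i-W_{i-1}|,\qquad D_2=\sum_z\sum_iE\,\chi_i|W_i-\bar W_i|.$$

*Estimate of $D_1$.* If $g_i$ has maximum $s$ on an interval of length $\delta$, then by (L) its integral over that interval is at least $cs\min(s,\delta)\ge cs^2\delta$. Summing over the intervals $\Gamma=[j\delta,(j+1)\delta)$ of positive mass, we get
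$$E(\pi_i^2\mid\mathcal F_{i-1})=\sum_\Gamma\frac{(\int_{\Gamma\cap I_t(z)}g_i)^2}{\int_\Gamma g_i}\le\frac{Ct^2h^2}\delta\le Ch^{1+\gamma/2}.$$
Put $\psi(u)=u\log u-u+1$. For $u,\lambda>0$ and $0\le\pi\le1$, Young's inequality gives
$$\lambda\pi|u-1|\le\psi(u)+e^{\lambda\pi}-1-\lambda\pi\le\psi(u)+\pi^2(e^\lambda-1)^2.$$
Take $u=\bar W_i/W_{i-1}$ and multiply by $W_{i-1}$. By Jensen's inequality,
$$E\,W_{i-1}\psi(\bar W_i/W_{i-1})\le E\,W_i\log W_i-E\,W_{i-1}\log W_{i-1}.$$
The sum of the right side over $i$ and $z$ is at most $-E\sum_zW_0\log W_0\le C\log(1/h)$. Since $\sum_zW_{i-1}(z)=1$, we obtain
$$\lambda D_1\le C\log(1/h)+Cnh^{1+\gamma/2}(e^\lambda-1)^2.$$
Put $y=1+h^{\gamma/8}\sqrt{nh}$ and $\lambda=\log(1+h^{-\gamma/8}/y)$. The last term is then bounded, and concavity gives $\lambda\ge y^{-1}\log(1+h^{-\gamma/8})$. Hence
$$D_1\le Cy\le C\eta\sqrt{nh}.\tag{7}$$

*Estimate of $D_2$.* Since $\bar W_i=E(W^{(i)}\mid\mathcal F_i)$, we have
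$$D_2\le\sum_z\sum_iE\,\chi_i|W-W^{(i)}|.$$
Put $S_i=\sum_{j=i+1}^n\sup_x|G_j^{(i)}(x)-G_j(x)|$, so that $\|S_i\|_r\le C\delta\sqrt n$ by (S).

Fix $x$, and let $N$ count the indices $i<j\le n$ with $I(X_j\le x)\ne I(X_j^{(i)}\le x)$. Given $\mathcal F_{j-1}$ and $U_i'$, the index $j$ is counted with probability $|G_j^{(i)}(x)-G_j(x)|$. Thus $E\,\Lambda^Ne^{-\Lambda S_i}\le1$, and since $\log\Lambda\ge1$,
$$P(N>\kappa+\Lambda S_i)\le\Lambda^{-\kappa}.$$
The right side decreases faster than any power of $n$. Indeed, $(nh)^{1/4}\log(1/h)/\log n\to\infty$, as one sees by separating the cases $h\le n^{-1/2}$ and $h>n^{-1/2}$. Also, by Markov's inequality and $h^{-1}\le n$,
$$P(\Lambda S_i>nb)\le C(h^{-2\gamma}n^{-1/2})^r\le C/n.$$
The grid $J\cap b\mathbb Z$ has $O(n)$ points, and $\kappa/(nb)=\eta/\sqrt{nh}\to0$. So, outside an event of probability $O(1/n)$,
$$b^{-1}\max_{J\cap b\mathbb Z}|F_n^{(i)}-F_n|\le\Delta_i:=\frac{1+\kappa+\Lambda S_i}{nb}\le2.$$
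When this holds, each $\log w_l$ with $l\ge1$ changes by at most $2\Delta_i$. Hence $\prod_{l\ge1}w_l$ changes by at most $C\Delta_i$ times its value.

Next, $\log w_0$ changes by at most $2|\Theta_n^{(i)}-\Theta_n|/\eta$. The inequality $|u-v|\le\frac12(u+v)|\log u-\log v|$ then gives
$$\sum_{z_0}|w_0^{(i)}-w_0|\le2|\Theta_n^{(i)}-\Theta_n|/\eta.$$
Using (5), we conclude that
$$D_2\le C\sum_iE\,\chi_i(Z)\Delta_i+C+C\delta\sqrt n/\eta.$$
The last two terms are at most $C\eta\sqrt{nh}$.

Put $\nu=nh+\sum_iE\chi_i(Z)$. Since $E\chi_i(Z)=\sum_zE\chi_iW_i$, we have $\nu\le Ctnh+D$. Hölder's inequality and $\nu\ge nh$ give
$$\Lambda\sum_iE\,\chi_i(Z)S_i\le C\Lambda\nu^{1-1/r}n^{1/r}\delta\sqrt n\le C\nu h^{\gamma/2}\sqrt{nh}\le C\nu\kappa.$$
Therefore $D_2\le C\nu\eta/\sqrt{nh}+C\eta\sqrt{nh}$. Together with (7), this yields
$$D\le Ct\eta\sqrt{nh}+C\eta(nh)^{-1/2}D.$$
As $D$ is finite, the last term can be absorbed in the left side. ∎

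**Lemma 4:** *Put*
$$M_l(t)=\sqrt{n/h}\,\big[(F_n-\tilde F_n)(Z_l+ht)-(F_n-\tilde F_n)(Z_l)\big].$$
*The processes $M_l$ converge jointly in law, uniformly on compact sets, to $\sqrt{f(x_l)}B_l$, where the $B_l$ are independent two-sided Brownian motions. The limit is independent of $\Theta_n$ in the sense of Theorem 1. Moreover $Z_l\to x_l$ in probability, and*
$$\sup_{|t|\le h^{-\gamma/4}}\frac{|M_l(t)|}{1+t^2}=O_p(1),\qquad F_n(Z_l)-p_l=O_p(b).\tag{8}$$

*Proof:* Fix $\epsilon>0$. For some $c>0$, with probability tending to one, $|F_n-p_l|$ exceeds $2c$ outside $(x_l-\epsilon,x_l+\epsilon)$ and is less than $c$ at some grid point. On this event $w_l$ gives mass at most $Cb^{-1}e^{-c/b}$ to the complement of that interval. So $Z_l\to x_l$ in probability. Similarly $Z_0-\arctan\Theta_n\to0$ in probability.

Define $M_l^*$ as $M_l$, with the empirical distribution function of the $X_i^*$ in place of $F_n$. By Lemma 3,
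$$E\sup_{|s|\le t}|M_l(s)-M_l^*(s)|\le Ct\eta\qquad(1\le t\le h^{-\gamma/4}).\tag{9}$$
Each $M_l^*(t)$ is a sum of $\mathcal G_i$-martingale differences bounded by $C(nh)^{-1/2}$. For increments over two intervals $I,I'$ of the $x$-axis of length $O(h)$, the sum of the conditional covariances is
$$h^{-1}\int_{I\cap I'}\tilde f_n+O(h).$$
Since $\tilde f_n\to f$ locally uniformly and $Z_l\to x_l$, the martingale central limit theorem gives the stated finite dimensional limits.

The same argument applies after multiplying $P$ by a density proportional to $\psi(Z_0)$, where $\psi$ is continuous and $1\le\psi\le2$. Indeed, this density is $\mathcal G_0$-measurable, so it does not alter the conditional laws of the $X_i^*$. This proves the asymptotic independence.

Lemma 1 gives asymptotic equicontinuity of $M_l^*$, and (9) transfers all these conclusions to $M_l$. The first part of (8) follows by summing over dyadic values of $t$ the tail bounds supplied by (1) and (9).

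For the second part, fix a positive integer $k$. Since $\eta\sqrt{nh}\to\infty$,
$$b^{-1}(F_n(Z_l\pm kb)-F_n(Z_l))=\pm kf(x_l)+o_p(1).$$
So, apart from an event of probability $o(1)$, the inequality $F_n(Z_l)-p_l>2kf(x_l)b$ implies
$$w_l(Z_l-kb)/w_l(Z_l)\ge e^{kf(x_l)/2}.$$
With $w_l=0$ off the grid, this ratio has expectation at most one. By Markov's inequality and the symmetric argument,
$$\limsup_nP(|F_n(Z_l)-p_l|>2kf(x_l)b)\le2e^{-kf(x_l)/2}.$$
Now let $k\to\infty$. ∎

*Proof of Theorem 1:* We omit the index $l$. With probability tending to one, $\tilde f_n\ge c$ on a fixed neighbourhood of $x$. Then $\tilde q_n=\tilde Q_n'$ is bounded and Lipschitz, with non-random constants, on a fixed neighbourhood of $p$. It tends to $q$ uniformly there.

We have $L_n=o(\sqrt{nh})$ and $L_n=o(h^{-\gamma/4})$. So (8) shows that, uniformly for $|t|\le CL_n$,
$$h^{-1}(F_n(Z+ht)-p)=f(x)t+o_p(1)(1+|t|).$$
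By monotonicity, uniformly for $|v|\le L_n$,
$$t(v):=h^{-1}(Q_n(p+hv)-Z)=q(p)v+o_p(1)(1+|v|).$$
Put $\hat p=\tilde F_n(Q_n(p))$. Since $0\le F_n(Q_n(u))-u\le1/n$,
$$\tilde F_n(Q_n(p+hv))=\hat p+hv-\sqrt{h/n}\,N_n(v),$$
where $N_n(v)=M(t(v))-M(t(0))+O((nh)^{-1/2})$. Applying $\tilde Q_n$, we get, uniformly for $|v|\le L_n$,
$$Q_n(p+hv)-Q_n(p)=\tilde Q_n(\hat p+hv)-\tilde Q_n(\hat p)-(q(p)+o_p(1))\sqrt{h/n}\,N_n(v).$$

By Lemma 4, $|N_n(v)|\le O_p(1)(1+v^2)$ on this range. Also $N_n$ converges in law, uniformly on compact sets, to the standard Brownian motion $\sqrt{f(x)}B(q(p)\,\cdot)$. The third moment bound on $|\mu_n|$ makes the contribution of large $|v|$ uniformly small. Integrating with respect to $\mu_n$, we find that the variables
$$\sqrt{nh}\,(T_n(p_l)-\tilde T_n(\hat p_l))/(\sigma q(p_l))$$
have the joint limit asserted in the theorem.

Finally, the Lipschitz property of $\tilde q_n$ gives
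$$|\tilde T_n(\hat p)-\tilde T_n(p)|\le C|\hat p-p|\le C\sup_J|F_n-\tilde F_n|+C/n.$$
This is $O_p(n^{-1/2})$, by Lemma 1 with $h=1$ and the martingale variance bound at one point of $J$. It is thus $o_p((nh)^{-1/2})$. ∎

**Corollary 1:** *Assume (L) and (S), and suppose that*
$$E|\tilde F_n(x)-F(x)|+E|\tilde f_n(x)-f(x)|=o((nh)^{-1/2})$$
*uniformly in a neighbourhood of each $x_l$. Then $A_n(p_1),\ldots,A_n(p_m)$ are asymptotically independent and standard normal.*

*Proof:* We have
$$\tilde T_n(p)-T_n^0(p)=\int\!\!\int_0^1v\,(\tilde q_n-q)(p+hvs)\,ds\,\mu_n(dv).\tag{10}$$
With probability tending to one, for all $u$ near $p_l$,
$$|\tilde q_n(u)-q(u)|\le C(|\tilde F_n-F|+|\tilde f_n-f|)(Q(u)).$$
So (10) is $o_p((nh)^{-1/2})$, and Theorem 1 applies. ∎

*Remark 1:* Babu's estimator is (4) with $h=n^{-1/(2k-1)}$ and with $\mu_n$ giving mass $(nh)^{-1}P_k(v)e^{-v}$ to each $v=i/(nh)\le3\log n$, $i\ge1$. Here $P_k$ is his polynomial, for which $\int_0^\infty v^jP_k(v)e^{-v}dv$ equals 1 for $j=0,1$ and 0 for $2\le j\le k$. The corresponding moments of $\mu_n$ differ from these values by $O(1/(nh))$.

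If $F$ is $k$ times continuously differentiable near $x_l$, Taylor's formula gives
$$T_n^0(p_l)-q(p_l)=o(h^{k-1})=o((nh)^{-1/2}).$$
So his statistic $A(n,k,p_l)=\sqrt{nh}\,(T_n(p_l)/q(p_l)-1)/\sigma$ equals $A_n(p_l)+o(1)$.

For independent observations, replace $F$ by a distribution function with a Lipschitz density which agrees with it near the $x_l$. With probability tending to one the estimators are unchanged. Now (S) is trivial and $\tilde T_n=T_n^0$. Thus Theorem 1 contains Babu's theorem.

*Remark 2:* Let $\varepsilon_i$ be i.i.d. with a Lipschitz density $g$, and let
$$X_i=\alpha(Y_i)+\beta(Y_i)\varepsilon_i,$$
where $Y_i$ is a function of the earlier innovations. Suppose that $\alpha$ and $\beta$ are Lipschitz with constants $L_\alpha,L_\beta$, and that $\inf\beta>0$. If $\beta$ is not constant, suppose also that $ug(u)$ is bounded. Then (L) holds, and $G_i(x)$ is Lipschitz in $Y_i$, uniformly in $x$.

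(i) Let $Y_i=\sum_{j\ge1}a_j\varepsilon_{i-j}$ converge a.s., with $\sum a_j^2<\infty$. The sum in (S) is at most $C\delta\sum_{j\le n}|a_j|\le C\delta\sqrt n$. So Theorem 1 covers long memory in location and in scale, without moment assumptions.

(ii) Let $Y_i=X_{i-1}$, and suppose $E|\varepsilon_0|^r<\infty$ and $\|L_\alpha+L_\beta|\varepsilon_0|\|_r<1$ for some $r>2$. Two trajectories driven by the same innovations approach each other geometrically in $L^r$, which gives (S) for the stationary solution. For bounded $x$, changing $Y_i$ from $y$ to $y'$ changes $g_i(x)$ by at most $C(1+|y|+|y'|)|y-y'|$. Comparison with a trajectory having an independent past therefore shows that the autocovariances of $G_i(x)$ and $g_i(x)$ decay geometrically. So Corollary 1 applies for every bandwidth.

## 3. Density quantile estimation for linear processes

In this section
$$X_i=\sum_{j\ge0}a_j\varepsilon_{i-j},\qquad a_0=1,\qquad\sum a_j^2<\infty.\tag{11}$$
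The $\varepsilon_i$ are i.i.d. with mean 0, variance 1, finite fourth moment and a Lipschitz density $g$. Conditions (L) and (S) hold by Remark 2(i). Put
$$\rho_j=EX_0X_j,\qquad R_n=\sum_{j=0}^n\rho_j^2,\qquad s_n^2=\frac1n\sum_{i=1}^n(X_i-\bar X)^2.$$

**Theorem 2:** *For the process (11) and any bandwidth with $h\to0$ and $nh\to\infty$, the following hold.*

(a) *If $hR_n\to0$, then $A_n(p_1),\ldots,A_n(p_m)$ are asymptotically independent and standard normal.*

(b) *If $R_n\to\infty$, then $f$ is infinitely differentiable and*
$$A_n(p_l)=\zeta_n(p_l)-\frac{(\log f)''(x_l)}{2\sigma}\sqrt{nh}\,(s_n^2-\rho_0)+o_p(1+\sqrt{hR_n}).\tag{12}$$
*The sequence $\sqrt{n/R_n}\,(s_n^2-\rho_0)$ is tight and asymptotically independent of $(\zeta_n(p_l))_{l\le m}$. Each of its limit laws has a positive finite second moment.*

(c) *There is a set $\mathcal E\subset(0,1)$, depending only on the process and without limit points in $(0,1)$, with the following property. If $A_n(p_l)$ is asymptotically standard normal for one $p_l\notin\mathcal E$, then $hR_n\to0$. For Gaussian processes $\mathcal E$ is empty.*

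We first note that the characteristic function $\phi$ of $\varepsilon_0$ satisfies, for $|t|\ge1$ and $y\ge2\pi$,
$$|\phi(t)|\le\tfrac12\int|g(x+\pi/t)-g(x)|\,dx\le C(y/|t|+y^{-2}).$$
Taking $y=2\pi|t|^{1/3}$, we see in particular that $|\phi(t)|\le C|t|^{-1/2}$ for all $t\ne0$.

If infinitely many $a_j$ are non-zero, it follows that $f$ has bounded derivatives of all orders. In this case fix $N$ so large that $\phi_N(t)=\prod_{j<N}\phi(a_jt)$ satisfies
$$\int(1+|t|)^5|\phi_N(t)|\,dt<\infty.\tag{13}$$
Otherwise fix $N$ so that $a_j=0$ for $j\ge N$.

**Lemma 5:** *If infinitely many $a_j$ are non-zero, then*
$$\frac{\tilde T_n(p_l)-T_n^0(p_l)}{q(p_l)}=-\tfrac12(\log f)''(x_l)(s_n^2-\rho_0)+o_p\big((nh)^{-1/2}+\sqrt{R_n/n}\big),$$
*and $s_n^2-\rho_0=O_p(\sqrt{R_n/n})$. Otherwise the left side is $O_p(n^{-1/2})$.*

*Proof:* Put $\xi_i=\sum_{j\ge N}a_j\varepsilon_{i-j}$. Let $F_n^\circ(x)=n^{-1}\sum_iE(G_i(x)\mid\mathcal F_{i-N})$, with density $f_n^\circ$. The difference $\Delta=\tilde f_n-f_n^\circ$ is the sum over $1\le j<N$ of the martingale averages
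$$n^{-1}\sum_i\big[E(g_i(x)\mid\mathcal F_{i-j})-E(g_i(x)\mid\mathcal F_{i-j-1})\big].$$
The summands are uniformly bounded and Lipschitz in $x$. Hence $E\Delta(x)^2+E\Delta'(x)^2\le C/n$ for almost all $x$. Since $\sup_J\Delta^2\le C\int_J(\Delta^2+\Delta'^2)$, and the same argument applies to the distribution functions,
$$\sup_J(|\tilde F_n-F_n^\circ|+|\tilde f_n-f_n^\circ|)=O_p(n^{-1/2}).\tag{14}$$
If only finitely many $a_j$ are non-zero, then $F_n^\circ=F$, and the proof of Corollary 1 gives the last assertion.

Otherwise apply Lemma 2 to $\{\xi_i\}$. For $j\geq0$ the differences $\rho_j-\rho_j^*=\sum_{u<N}a_ua_{u+j}$ are square summable. Put $\tau_n^2=n^{-1}\sum_{j=0}^n|\rho_j|^3$, so that $n^{-1/2}\le\tau_n\to0$.

The density $f_n^\circ$ has characteristic function $\phi_N(t)\,n^{-1}\sum_ke^{\mathrm it\xi_k}$. By (2), (13) and Fourier inversion, uniformly in $x$,
$$f_n^\circ=f-\bar\xi f'+\tfrac12V_nf''+O_p(\tau_n),\qquad F_n^\circ=F-\bar\xi f+\tfrac12V_nf'+O_p(\tau_n).$$
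The second formula uses the factor $|t|$ in (2).

The summands of $V_n$ have covariance $2(\rho_j^{*2}-c_j^2)$ at lag $j$. So $EV_n^2\le CR_n/n$. The Cauchy–Schwarz inequality gives $E\bar\xi^2\le C\sqrt{R_n/n}$, and Hölder's inequality gives $R_n/n\le C\tau_n^{4/3}$. Put $\theta_n=V_n-\bar\xi^2$. Then
$$\theta_n=O_p(\sqrt{R_n/n}),\qquad|\bar\xi|^3+|\bar\xi V_n|+\theta_n^2=O_p(\tau_n).$$
By (14) and Taylor's formula, uniformly for $x$ near $x_l$,
$$\tilde F_n(x+\bar\xi)=F(x)+\tfrac12\theta_nf'(x)+O_p(\tau_n),$$
$$\tilde f_n(x+\bar\xi)=f(x)+\tfrac12\theta_nf''(x)+O_p(\tau_n).$$
Inverting the first relation, we get, uniformly for $u$ near $p_l$,
$$\tilde Q_n(u)-\bar\xi=Q(u)-\tfrac12\theta_n(f'/f)(Q(u))+O_p(\tau_n).$$
Substitution in the second gives
$$\tilde q_n(u)/q(u)=1-\tfrac12\theta_n(\log f)''(Q(u))+O_p(\tau_n).$$
We insert this in (10) and use $\int v\,d\mu_n\to1$. Since $\rho_j\to0$, we have $nh\tau_n^2=o(1+hR_n)$. This proves the expansion with $\theta_n$ in place of $s_n^2-\rho_0$.

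It remains to compare these two variables. We have
$$\frac1n\sum_iX_i^2-\rho_0-V_n=\sum_u\frac{a_u^2}n\sum_i(\varepsilon_{i-u}^2-1)+2\sum_{u<N}\frac{a_u}n\sum_i\varepsilon_{i-u}\sum_{v>u}a_v\varepsilon_{i-v}.$$
Both terms are $O_p(n^{-1/2})$ by orthogonality, and so is $\bar X-\bar\xi$. Hence $s_n^2-\rho_0=\theta_n+O_p(n^{-1/2})$. ∎

**Lemma 6:** *If $R_n\to\infty$, then $\sqrt{n/R_n}\,(s_n^2-\rho_0)=\Theta_n+o_p(1)$, where $\Theta_n$ satisfies (5), $\liminf E\Theta_n^2>0$ and $\sup E\Theta_n^4<\infty$.*

*Proof:* Put $a_j=0$ for $j<0$. Let $\mathbf A_n$ be the matrix $(a_{i-u})$, with $1\le i\le n$ and $u\in\mathbb Z$. Let $\Pi$ be the orthogonal projection on the constant vectors in $\mathbb R^n$. Then $s_n^2=\sum b_{uv}\varepsilon_u\varepsilon_v$, where
$$\mathbf B=(b_{uv})=n^{-1}\mathbf A_n^{\mathsf T}(I-\Pi)\mathbf A_n.$$
We have $0\le b_{uu}\le\rho_0/n$ and $\sum b_{uu}=\rho_0-v_n$, where $v_n=E\bar X^2$. So $\sum b_{uu}^2\le\rho_0^2/n$, and the stated approximation holds with
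$$\Theta_n=\sqrt{n/R_n}\,\Big(\sum_{u\ne v}b_{uv}\varepsilon_u\varepsilon_v-v_n\Big).$$

Use the Hilbert–Schmidt norm, and put $\Gamma_n=\|\mathbf A_n^{\mathsf T}\mathbf A_n\|$, so that $\Gamma_n^2=\sum_{i,j\le n}\rho_{i-j}^2$. Splitting the rows of $\mathbf A_{2n}$ into two blocks gives $\Gamma_{2n}\le2\Gamma_n$. As $\Gamma_{2n}^2\ge nR_n$, we obtain
$$nR_n/4\le\Gamma_n^2\le2nR_n.$$
The matrix $n^{-1}\mathbf A_n^{\mathsf T}\mathbf A_n$ is the sum of $\mathbf B$ and a rank one matrix of norm $v_n$, both non-negative definite. Hence
$$\|\mathbf B\|^2+v_n^2\le\Gamma_n^2/n^2\le2(\|\mathbf B\|^2+v_n^2).$$
It follows that $E\Theta_n^2=(n/R_n)(2\|\mathbf B\|^2+v_n^2)+o(1)$ is bounded above and away from zero.

Two applications of Burkholder's inequality give $\|\sum_{u\ne v}b_{uv}\varepsilon_u\varepsilon_v\|_4\le C\|\mathbf B\|$, which bounds the fourth moments. Finally,
$$|\Theta_n^{(i)}-\Theta_n|\le2\delta\sqrt{n/R_n}\,\Big|\sum_{v\ne i}b_{iv}\varepsilon_v\Big|,$$
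and (5) follows from the Cauchy–Schwarz inequality. ∎

**Lemma 7:** *If $\sum|a_j|=\infty$, the zeros of $ff''-f'^2$ have no finite limit point.*

*Proof:* Let $a_1^*\ge a_2^*\ge\cdots$ be the non-zero $|a_j|$ with $j\ge N$. Put $K_0=1$ and $K_k=\prod_{j\le2k}(a_j^*)^{-1/2}$. The characteristic function of $X_0$ is bounded by $C^kK_k|t|^{-k}|\phi_N(t)|$ for every $k$. By (13), each of $f,f',f''$ belongs to the class of smooth functions $\psi$ satisfying
$$\sup|\psi^{(k)}|\le C_\psi^{k+1}K_k\qquad(k\ge0).$$
The sequence $\{K_k\}$ is log-convex, so this class is an algebra (Rudin, 1987, Theorem 19.7). Also $\sum K_{k-1}/K_k\ge\sum a_{2k}^*=\infty$. By the Denjoy–Carleman theorem (Rudin, 1987, Theorem 19.11), a member of the class with a zero of infinite order vanishes identically.

A limit point of zeros of $ff''-f'^2$ would be a zero of infinite order. Then $\log f$ would be linear on each component of $\{f>0\}$, which is impossible for a continuous probability density. ∎

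*Proof of Theorem 2:* Part (a) follows from Theorem 1 and Lemma 5. If $R_n\to\infty$, then $\sum|a_j|=\infty$. Lemma 5 then gives (12), and the rest of (b) follows from Lemma 6 and the second assertion of Theorem 1.

For (c), take $\mathcal E$ empty if $R_n$ is bounded, since $hR_n\to0$ is then automatic. Otherwise let
$$\mathcal E=(0,1)\cap F(\{x:f(x)f''(x)=f'(x)^2\}).$$
By Lemma 7 this set has no limit point in $(0,1)$. It is empty for a normal density.

Suppose that $p_l\notin\mathcal E$ and that $hR_n$ does not tend to zero. Choose a subsequence on which $hR_n\to\lambda\in(0,\infty]$ and $\Theta_n\to\Theta$ in law. By Lemma 6, $0<E\Theta^2<\infty$. Put $c_l=-(\log f)''(x_l)/(2\sigma)\ne0$.

If $\lambda=\infty$, then (12) gives $A_n(p_l)/\sqrt{hR_n}\to c_l\Theta$ in law, so $A_n(p_l)$ is not tight. If $\lambda<\infty$, then $A_n(p_l)\to\zeta+c_l\sqrt\lambda\,\Theta$ in law, where $\zeta$ is standard normal and independent of $\Theta$. This limit has second moment greater than one. In neither case is $A_n(p_l)$ asymptotically standard normal. ∎

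Combining Theorem 2 with Remark 1, we obtain the following extension of Babu's theorem.

**Corollary 2:** *Let $\{X_i\}$ be the process (11), and let $F$ be $k\ge2$ times continuously differentiable near each $x_l$. Then $A(n,k,p_1),\ldots,A(n,k,p_m)$ are asymptotically independent and standard normal if*
$$\sum_{j\le n}\rho_j^2=o(n^{1/(2k-1)}).$$
*This condition is necessary if some $p_l$ lies outside $\mathcal E$. When $\rho_j\sim cj^{2d-1}$ with $c>0$ and $0<d<1/2$, it is equivalent to $d<k/(4k-2)$.*

*Remark 3:* If $\sum\rho_j^2<\infty$, the limit theorem of the independent case holds for every bandwidth with $h\to0$ and $nh\to\infty$, even when the covariances are not summable. If $hR_n\to\infty$, then (12) shows that the errors at all points outside $\mathcal E$ are asymptotically multiples of one variable, the error of the sample variance. Theorem 2 does not decide necessity at the points of $\mathcal E$, where the second term in (12) vanishes.
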